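\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\R}{\mathbb R}
\newcommand{\mL}{\mathbb L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\Sexp}{\mathcal S^{\exp}}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[A short proof of regularity for a weak formulation of MFG]
{A Short Proof of Regularity for a Weak Formulation of Stochastic
Differential Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

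\begin{abstract}
We give a short proof of the theorem of S\'anchez Morgado and Sierra on the
classical and Malliavin differentiability of a decoupled McKean-Vlasov
Forward-Backward Stochastic Differential Equation (FBSDE) with quadratic
driver. The diffusion coefficient is bounded, of class $C_b^{2,\kappa}$, and
may be degenerate. The terminal cost is $C^1$ and Lipschitz, and the running
cost is strongly convex in the control, with quadratic growth and matching
bounds on its derivatives. One application of It\^o's formula shows that the
solution coincides with that of a Lipschitz equation, so neither BMO
martingales nor the theory of quadratic backward equations are needed.
Uniqueness holds among solutions with all exponential moments.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Mean-field games}

In a mean-field game (MFG), a representative agent optimizes against a given
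flow of population distributions, and one looks for a flow which the optimal
state reproduces \cite{CD}. Let $(\Omega,\cF,P)$ be a complete probability
space carrying an $m$-dimensional Brownian motion $W$. The filtration
$(\cF_s)_{s\le T}$ is generated by $W$, the null sets, and an atomless
$\si$-algebra independent of $W$. Given vector fields $\si_1,\dots,\si_m$ on
$\R^d$, put $\si=[\si_1,\dots,\si_m]$ and let
$b=\frac12\sum_l(\nabla\si_l)\si_l$ be the Stratonovich correction. A control
$\alpha$ produces the state
\begin{equation}\label{state}
dX_s=[b(X_s)+\si(X_s)\alpha_s]\,ds+\si(X_s)\,dW_s,\qquad X_t=x.
\end{equation}
Against a continuous flow $\mu=(\mu_s)_{s\in[t,T]}$ in the Wasserstein space
$\cP_2(\R^d)$, the agent pays
\[
\mathcal C(\alpha,\mu)=g(X_T,\mu_T)+\int_t^TL(X_s,\alpha_s,\mu_s)\,ds .
\]
We write $\cL(\xi)$ for the law of $\xi$. The running cost will be strongly
convex in the control, so we can define
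\[
\hat\alpha(x,z,\mu)=\underset{a\in\R^m}{\arg\min}\,\{L(x,a,\mu)-a\cdot z\},
\qquad F(x,z,\mu)=L(x,\hat\alpha(x,z,\mu),\mu).
\]

\subsection{Formulation of the problem and connection with earlier work}

We follow the formulation of S\'anchez Morgado and Sierra \cite{SMS}. A
control is \emph{admissible} if it is progressively measurable and
$\E\exp(\frac12\int_t^T|\alpha_s|^2ds)<\infty$. Let $P^\alpha$ have density
$\exp(-\int_t^T\alpha_s\cdot dW_s-\frac12\int_t^T|\alpha_s|^2ds)$ with respect
to $P$. Then $W^\alpha_s=W_s-W_t+\int_t^s\alpha_r\,dr$ is a
$P^\alpha$-Brownian motion, and the control problem \cite[(8)--(9)]{SMS} is
\begin{equation}\label{weak}
dX_s=b(X_s)\,ds+\si(X_s)\,dW^\alpha_s,\qquad
J^{weak}(\alpha,\mu)=\E^{P^\alpha}[\mathcal C(\alpha,\mu)].
\end{equation}
As in \cite[(12)--(13)]{SMS}, the law of the state is taken under the
probability for which its driving noise is a Brownian motion.

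\begin{defn}\label{def:eq}
A flow $\mu$ is an \emph{equilibrium} of the MFG associated with \eqref{weak}
if some admissible minimizer $\alpha$ of $J^{weak}(\cdot,\mu)$ satisfies
$P^\alpha\circ X_s^{-1}=\mu_s$ for all $s\in[t,T]$.
\end{defn}

This game differs from the one in which the cost and the law of \eqref{state}
are computed under $P$. Under the hypotheses of \cite{SMS}, the latter can
have several equilibria (Remark \ref{rem:game}).

Calling the Brownian motion and its probability $W$ and $P$ again, the system
attached to \eqref{weak} in \cite{SMS} is the McKean-Vlasov FBSDE
\begin{equation}\label{fbsde}
\begin{cases}
dX_s=b(X_s)\,ds+\si(X_s)\,dW_s, & X_t=x,\\
dY_s=-F(X_s,Z_s,\cL(X_s))\,ds+Z_s\cdot dW_s, & Y_T=g(X_T,\cL(X_T)).
\end{cases}
\end{equation}
Theorem 1 of \cite{SMS} states that \eqref{fbsde} is well posed, that
$\cL(X_s)$ is the unique equilibrium, and that the solution is differentiable
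in $x$ and in the sense of Malliavin. The difficulty is that $F$, $\nabla_xF$
and $\partial_\mu F$ all grow like $|z|^2$.

The proof in \cite{SMS} invokes the two differentiability theorems for
quadratic backward equations (BSDE) of \cite{dR}; see also \cite{AIdR}. These
rest on Kobylanski's existence theorem \cite{Ko} and on the reverse H\"older
inequality for BMO martingales. The proof then estimates second derivatives of
$F$, derives H\"older estimates for $x\mapsto\nabla Y^x$, and applies
Kolmogorov's criterion. For the equilibrium it uses existence and uniqueness
theorems from \cite{CD}.

We use none of these steps. The law $\cL(X_s)$ depends only on the starting
point, which we add to the state. We then cut off the driver at $|z|=n$ and
bound $Z$ independently of $n$ by means of an explicit supermartingale
(Lemma \ref{lem:grad}). For one sufficiently large $n$ the cutoff is never
active. Thus \eqref{fbsde} inherits its regularity from a Lipschitz equation,
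and no limit in $n$ is taken.

Several ingredients are borrowed. Treating the law as a separate variable is
the device of \cite{BLPR}. Reducing to the Lipschitz case through a bound on
$Z$ is the strategy of Richou \cite{Ri} and of Briand and Elie \cite{BE},
whose arguments are the closest to ours that we know. Both \cite{BE} and
\cite[Section 3.3]{Ri} rely on BMO martingales. The direct argument of
\cite[Section 2]{Ri} needs $\si$ independent of the state and a bound on
$\nabla_xF$ independent of $z$, and both conditions fail here. The exponential
change of variable in Lemma \ref{lem:exp} is standard \cite{Ko}. Lemma
\ref{lem:grad} is a probabilistic form of Bernstein's method for gradient
bounds (see \cite{Ba}), and supermartingale barriers for derivative processes
are familiar from Krylov's method of quasi-derivatives (see \cite{DTW}). The
Lipschitz theory is due to \cite{PP,EPQ,MZ}, and the formula
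$Z=\nabla u\,\si$ is also known for quadratic drivers (see \cite{IRR}). Our
contribution is the elementary estimate of Lemma \ref{lem:grad} and the
resulting proof.

Section \ref{sec:results} states the theorem, and Section \ref{sec:review}
fixes notation. Section \ref{sec:prelim} treats equations with Lipschitz
coefficients. The quadratic case and the theorem are proved in Section
\ref{sec:proofs}.

\section{Statement of results}\label{sec:results}

The class $C^1$ and the norm $\|\partial_\mu\cdot\|$ for functions of a
measure are defined in Section \ref{sec:lions}. Below, $K$ and $\gamma$ are
positive constants.

\begin{assumption}\label{A1}\quad
\begin{enumerate}
\item[(i)] The fields $\si_l$ are $C^{2,\kappa}_b$ for some $\kappa\in(0,1)$:
they and their first two derivatives are bounded, and the second derivatives
are $\kappa$-H\"older.
\item[(ii)] The function $g$ is $C^1$, and
$|\nabla_xg|+\|\partial_\mu g\|\le K$.
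\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
The functions $L$ and $\nabla_aL$ are $C^1$ on
$\R^d\times\R^m\times\cP_2(\R^d)$, and
\begin{enumerate}[(a)]
\item $|L(x,0,\mu)|+|\nabla_aL(x,0,\mu)|\le K$,
\item $\gamma I\le D^2_{aa}L\le KI$,
\item $|D^2_{xa}L|+\|\partial_\mu\nabla_aL\|\le K(1+|a|)$,
\item $|\nabla_xL|+\|\partial_\mu L\|\le K(1+|a|^2)$.
\end{enumerate}
\end{assumption}

\begin{rem}
These hypotheses follow from Assumptions 1--3 of \cite{SMS}, to which the item
numbers in this remark refer. Our Assumption \ref{A1} is contained in
1(i)--(ii), and (a)--(c) are contained in 2(1)--(4) and 2(6). Integrating 2(4)
in $a$ and using 2(1) bounds $\nabla_xL$.

To bound $\partial_\mu L$, fix $(x,a)$ and let $G(\xi)=L(x,a,\cL(\xi))$ for
$\xi\in L^2$. By (a), (b) and 3(4), both $\sup|G|$ and the Lipschitz constant
of the Fr\'echet derivative $G'$ are at most $C(1+|a|^2)$. For
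$\|\eta\|_{L^2}=1$, Taylor's formula gives
\[
|G'(\xi)\eta|\le|G(\xi+\eta)-G(\xi)|+\tfrac12\operatorname{Lip}(G')
\le C(1+|a|^2),
\]
which completes (d).

Finally, all partial derivatives of $L$ and $\nabla_aL$ are jointly
continuous. For $\partial_\mu L$, $D^2_{xa}L$ and $\partial_\mu\nabla_aL$ this
follows from the Lipschitz conditions 3(4)--(6). The functions $\nabla_aL$,
$\nabla_xL$ and $D^2_{aa}L$ are continuous in $(x,a)$, and by 2(6), 2(7) and
3(3) they are Lipschitz in $\mu$, locally uniformly in $(x,a)$. We do not use
the Lasry-Lions monotonicity 1(iii) or the third-order conditions 3(1)--(2).
\end{rem}

By a solution of \eqref{fbsde} we mean a progressively measurable triple
satisfying it, with $X,Y$ continuous and $\int_t^T|Z_s|^2ds<\infty$ a.s. Let
$\Sexp$ be the vector space of continuous adapted processes $U$ such that
$\E\exp(\lambda\sup_s|U_s|)<\infty$ for every $\lambda>0$. This class, used in
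\cite{BH}, contains the bounded processes. Theorem 1 of \cite{SMS} does not
name a uniqueness class, and Remark \ref{rem:class} shows that one is needed.
We omit the superscript $t$ when $t=0$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{A1} and \ref{A2} hold. For every $(t,x)$, system
\eqref{fbsde} has a unique solution $(X^{t,x},Y^{t,x},Z^{t,x})$ with
$Y^{t,x}\in\Sexp$. The process $Z^{t,x}$ is bounded, and so is $Y^{t,x}$ if
$g$ is bounded. The flow $\cL(X^{t,x}_s)$ is the unique equilibrium, in the
sense of Definition \ref{def:eq}, of the MFG associated with \eqref{weak}.
Moreover:
\begin{enumerate}
\item There is a version of $(X^x_s,Y^x_s,Z^x_s)$ which, for almost every
$\omega$, is continuous in $(s,x)$ and has classical derivatives
$\nabla_xX^x_s$ and $\nabla_xY^x_s$ that are continuous in $(s,x)$.
\item If the $\si_l$ are also smooth with bounded derivatives of all orders,
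then the components of $X^{t,x}_s$ belong to $\D^\infty$.
\item For every $x$, $(Y^x,Z^x)\in\mL^{1,2}\times(\mL^{1,2})^m$, and
$(D_sY^x_s)_{s\in[0,T]}$ is a version of $Z^x$.
\end{enumerate}
\end{thm}

As usual, $D_rY_r$ is the value at $s=r$ of the version of $D_rY_s$ that is
continuous in $s\in[r,T]$.

\section{Review}\label{sec:review}

Gradients, and $z$ in matrix products, are row vectors. Matrices carry the
Hilbert-Schmidt norm. The spaces $\cS^q$ and $\cH^q$ consist of the
progressively measurable processes for which $\sup_s|U_s|$, respectively
$(\int_0^T|U_s|^2ds)^{1/2}$, lies in $L^q$.

\subsection{Malliavin calculus}

We use the Malliavin derivative $D$, the Sobolev spaces $\D^{k,q}$, their
intersection $\D^\infty$, and the Hilbert space
$\mL^{1,2}=L^2([0,T];\D^{1,2})$, as in \cite{Nu}. Besides the chain rule for
$C^1$ functions with bounded gradient \cite[Proposition 1.2.3]{Nu}, we need two
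facts about processes $\phi,V\in\cH^2$ adapted to the filtration of $W$; see
\cite[Lemma 1.3.4]{Nu} and \cite[Section 2]{PP}.
\begin{description}
\item[(M1)] If $\int_0^TV_s\cdot dW_s\in\D^{1,2}$, then $V\in(\mL^{1,2})^m$.
\item[(M2)] Let $\phi\in\mL^{1,2}$, $V\in(\mL^{1,2})^m$ and
$dU_s=-\phi_s\,ds+V_s\cdot dW_s$, with $U_0$ constant. Then $U\in\mL^{1,2}$
and
\[
D_rU_s=V_r-\int_r^sD_r\phi_\tau\,d\tau+\int_r^sD_rV_\tau\cdot dW_\tau,
\qquad r\le s.
\]
\end{description}
For adapted processes, $D_rU_s=0$ when $r>s$.

\subsection{Functions of probability measures}\label{sec:lions}

Following Lions (see \cite[Chapter 5]{CD}), we lift a function $G(y,\mu)$,
with $y$ in a Euclidean space, to $(y,\xi)\mapsto G(y,\cL(\xi))$, where
$\xi\in L^2(\Omega;\R^d)$. We say that $G$ is $C^1$ if its lift is
continuously Fr\'echet differentiable. The derivative in $\xi$ is represented
by $\partial_\mu G(y,\cL(\xi),\xi)$, and $\|\partial_\mu G\|$ denotes its
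$L^2$ norm.

\section{Preliminary results}\label{sec:prelim}

In this section and in Theorem \ref{thm:quad}, the state space is $\R^N$ and
$b,\si$ are arbitrary coefficients of class $C_b^{1,\kappa}$.

\subsection{Basic results on SDE}

Let $X^{t,x}$ solve $dX_s=b(X_s)ds+\si(X_s)dW_s$ on $[t,T]$, with
$X^{t,x}_s=x$ for $s\le t$. We quote the following from
\cite[Sections 4.5--4.6]{Ku} and \cite[Theorems 2.2.1 and 2.2.2]{Nu}.

\begin{thm}\label{thm:sde}\quad
\begin{enumerate}[(a)]
\item There is a version of $X^{t,x}_s$ which is differentiable in $x$, with
$X$ and its Jacobian $\nabla X$ continuous in $(t,s,x)$. On $[t,T]$,
\[
d\nabla X_s=\nabla b(X_s)\nabla X_s\,ds
+\sum_l\nabla\si_l(X_s)\nabla X_s\,dW^l_s,\qquad\nabla X_t=I.
\]
For each $q<\infty$, the $\cS^q$ norms of $X^{t,x}-x$ and $\nabla X^{t,x}$ are
bounded uniformly in $(t,x)$.
\item The components of $X^x_s$ are in $\D^{1,2}$. A version of $D_rX^x_s$ is
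continuous in $s\in[r,T]$, equals $\si(X^x_r)$ at $s=r$, and satisfies
$\sup_r\E\sup_s|D_rX^x_s|^2<\infty$.
\item If $b$ and $\si$ are smooth with bounded derivatives of all orders, the
components of $X^{t,x}_s$ are in $\D^\infty$.
\end{enumerate}
\end{thm}

By (a) and uniform integrability, $X^{t,x}$ and $\nabla X^{t,x}$ are
continuous functions of $(t,x)$ with values in $\cS^q$, and the difference
quotients in $x$ converge in $\cS^q$.

\subsection{Results on Lipschitz BSDE}

Consider
\begin{equation}\label{bsde}
Y_s=h(X^{t,x}_T)+\int_s^Tf(r,X^{t,x}_r,Z_r)\,dr-\int_s^TZ_r\cdot dW_r,
\qquad s\in[0,T].
\end{equation}
Suppose that $h$ is Lipschitz, and that $f$ is continuous and uniformly
Lipschitz in $(x,z)$. We quote the basic existence theorem and the Markov
property \cite[Sections 2.1 and 4.1]{EPQ}. Equation \eqref{bsde} has a unique
solution $(Y^{t,x},Z^{t,x})\in\cS^2\times\cH^2$, which is the limit of the
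Picard iterates. The value $u(t,x)=Y^{t,x}_t$ is deterministic, and
$Y^{t,x}_s=u(s,X^{t,x}_s)$ for $s\ge t$.

We also use the energy estimate behind that theorem. If $U\in\cS^2$,
$k,V\in\cH^2$ and $dU_s=-k_s\,ds+V_s\cdot dW_s$ on $[r,T]$, then for
$\theta>0$
\begin{equation}\label{energy}
\E\int_r^Te^{\theta s}|V_s|^2ds\le e^{\theta T}\E|U_T|^2
+\frac1\theta\,\E\int_r^Te^{\theta s}|k_s|^2ds .
\end{equation}
It follows from It\^o's formula for $e^{\theta s}U_s^2$ and
$2Uk\le\theta U^2+k^2/\theta$.

The next result is classical in substance \cite{PP,EPQ,MZ}. We include a
proof, since we allow degenerate $\si$ and assume only one continuous
derivative.

\begin{prop}\label{prop:lip}
Suppose that $f$, $\nabla_xf$, $\nabla_zf$ and $\nabla h$ are continuous and
bounded.
\begin{enumerate}[(a)]
\item The function $u$ is differentiable in $x$, both $u$ and $\nabla u$ are
continuous, and
\begin{equation}\label{grad}
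\nabla u(t,x)=\E^Q\Big[\nabla h(X_T)\nabla X_T
+\int_t^T\nabla_xf(s,X_s,Z_s)\nabla X_s\,ds\Big].
\end{equation}
Here $(X,Z)=(X^{t,x},Z^{t,x})$, $\beta_s=\nabla_zf(s,X_s,Z_s)$, and $Q$ has
density
$\Gamma(\beta)=\exp(\int_t^T\beta_s\cdot dW_s-\frac12\int_t^T|\beta_s|^2ds)$
with respect to $P$.
\item We have $(Y^x,Z^x)\in\mL^{1,2}\times(\mL^{1,2})^m$ and,
$ds\otimes dP$-a.e.,
\[
Z^x_s=D_sY^x_s=\nabla u(s,X^x_s)\si(X^x_s).
\]
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let primes refer to a second starting point. For large $\theta$,
\eqref{energy} gives $\|Z'-Z\|_{\cH^2}\le C\|X'-X\|_{\cS^2}$. Hence
$(t,x)\mapsto Z^{t,x}$ is continuous in $\cH^2$, and
$u(t,x)=\E[h(X_T)+\int_t^Tf(s,X_s,Z_s)ds]$ is continuous.

Now take the second point to be $(t,x+\ep e)$ with $e\in\R^N$. Let
$(A^\ep_s,\beta^\ep_s)$ be the average of $(\nabla_xf,\nabla_zf)(s,\cdot)$
over the segment from $(X_s,Z_s)$ to $(X'_s,Z'_s)$, so that
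\[
f(s,X'_s,Z'_s)-f(s,X_s,Z_s)=A^\ep_s(X'_s-X_s)+\beta^\ep_s\cdot(Z'_s-Z_s).
\]
The processes $\beta^\ep$ are uniformly bounded, so the densities
$\Gamma(\beta^\ep)$ are bounded in every $L^q$. By Girsanov's theorem and the
Cauchy-Schwarz inequality, $\int_t^\cdot(Z'-Z)\cdot(dW-\beta^\ep ds)$ is a
martingale under $\Gamma(\beta^\ep)P$. Therefore
\[
\frac{u(t,x+\ep e)-u(t,x)}\ep
=\E\Big[\Gamma(\beta^\ep)\Big(\frac{h(X'_T)-h(X_T)}\ep
+\int_t^TA^\ep_s\frac{X'_s-X_s}\ep\,ds\Big)\Big].
\]
As $\ep\to0$, $(A^\ep,\beta^\ep)$ converges boundedly and in
$ds\otimes dP$-measure to $(\nabla_xf,\nabla_zf)(s,X_s,Z_s)$. Both factors in
the expectation then converge in $L^2$, which proves \eqref{grad}. For the
same reason, $\Gamma(\beta)$ and the bracket in \eqref{grad} are continuous in
$(t,x)$ with values in $L^2$. So $\nabla u$ is continuous. It is also bounded,
by \eqref{grad} and Theorem \ref{thm:sde}(a).

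(b) Let $t=0$. The Picard iterates are defined by $Z^0=0$,
$\phi^j_s=f(s,X_s,Z^j_s)$ and
\[
dY^{j+1}_s=-\phi^j_s\,ds+Z^{j+1}_s\cdot dW_s,\qquad Y^{j+1}_T=h(X_T).
\]
Suppose that $Z^j\in(\mL^{1,2})^m$. By the chain rule, $\phi^j\in\mL^{1,2}$
and $|D_r\phi^j_s|\le C(|D_rX_s|+|D_rZ^j_s|)$. Since
$\int_0^TZ^{j+1}_s\cdot dW_s$ differs from $h(X_T)+\int_0^T\phi^j_s\,ds$ by a
constant, (M1) gives $Z^{j+1}\in(\mL^{1,2})^m$. By (M2), for a.e.\ $r$ we may
apply \eqref{energy} to the components of $D_rY^{j+1}$ on $[r,T]$. Integrating
in $r$ gives
\[
I_{j+1}\le C_\theta+\frac C\theta I_j,\qquad\text{where }
I_j=\int_0^T\E\int_r^Te^{\theta s}|D_rZ^j_s|^2\,ds\,dr
\]
and $C$ is independent of $\theta$ and $j$. Taking $\theta=2C$ shows that
$(Z^j)$ is bounded in the Hilbert space $(\mL^{1,2})^m$. By weak compactness,
its $\cH^2$ limit $Z$ lies in that space.

Now (M2) applies to $Y$. It shows that $Y\in\mL^{1,2}$ and gives a version of
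$D_rY_s$ which is continuous in $s\ge r$ and equals $Z_r$ at $s=r$. The chain
rule for $Y_s=u(s,X_s)$ gives a second continuous version,
$\nabla u(s,X_s)D_rX_s$. For a.e.\ $(r,\omega)$ the two agree at all rational
$s>r$, and hence at $s=r$.
\end{proof}

\section{Proof of results}\label{sec:proofs}

We first treat \eqref{bsde} with a quadratic driver.

\begin{assumption}\label{A3}
The functions $f$, $\nabla_xf$, $\nabla_zf$ and $\nabla h$ are continuous, and
for some constant $M$
\[
|\nabla h|\le M,\qquad|f|+|\nabla_xf|\le M(1+|z|^2),\qquad
|\nabla_zf|\le M(1+|z|).
\]
\end{assumption}

\begin{thm}\label{thm:quad}
Let $b,\si\in C_b^{1,\kappa}$, let Assumption \ref{A3} hold, and take $t=0$.
There is a continuous function $u$, with continuous and bounded spatial
gradient, such that for every $x$
\[
Y_s=u(s,X^x_s),\qquad Z_s=\nabla u(s,X^x_s)\si(X^x_s)
\]
is the unique solution of \eqref{bsde} with $Y\in\Sexp$. Moreover,
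$(Y,Z)\in\mL^{1,2}\times(\mL^{1,2})^m$ and $D_sY_s=Z_s$.
\end{thm}

The proof rests on two lemmas.

\begin{lem}\label{lem:exp}
Let $U\in\Sexp$ satisfy $dU_s=-k_s\,ds+V_s\cdot dW_s$ on $[t,T]$, where
$|k|\le A+B|V|^2$ for constants $A,B>0$. Then $|U_s|\le\|U_T\|_\infty+AT$.
\end{lem}

\begin{proof}
The process $S_s=\exp(2B(\pm U_s+As))$ has drift
$2BS_s(\mp k_s+A+B|V_s|^2)\ge0$ and an integrable supremum. It is therefore a
submartingale, and $S_s\le\E[S_T\mid\cF_s]\le\exp(2B(\|U_T\|_\infty+AT))$.
\end{proof}

\begin{lem}\label{lem:grad}
Let $b,\si\in C_b^{1,\kappa}$, let Assumption \ref{A3} hold, and suppose that
$f$ vanishes for $z$ outside some ball. Then the function $u$ of Proposition
\ref{prop:lip} satisfies $|\nabla u|\le\Lambda$, where $\Lambda$ depends only
on $M$, $T$, $b$ and $\si$.
\end{lem}

\begin{proof}
All named constants below depend only on $M$, $T$, $b$ and $\si$. Fix $(t,x)$
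and use the notation of \eqref{grad}.

We first subtract the unbounded part of $Y$. Let $\psi$ be the convolution of
$h$ with a fixed smooth probability density of compact support. Since
$|\nabla h|\le M$, the functions $h-\psi$, $\nabla\psi$ and $D^2\psi$ are
bounded by $C$. Put
\[
U_s=Y_s-\psi(X_s),\qquad V_s=Z_s-\nabla\psi(X_s)\si(X_s).
\]
Then $dU_s=-k_s\,ds+V_s\cdot dW_s$, where
\[
k_s=f(s,X_s,Z_s)+\big(b\cdot\nabla\psi
+\tfrac12\operatorname{tr}(\si\si^\top D^2\psi)\big)(X_s).
\]
As $b$ and $\si$ are bounded, Assumption \ref{A3} gives
\begin{equation}\label{growth}
|k_s|+|\nabla_xf(s,X_s,Z_s)|\le C(1+|V_s|^2),\qquad|\beta_s|\le C(1+|V_s|).
\end{equation}
We have $|U_T|\le C$, and $U_s=\E[U_T+\int_s^Tk_r\,dr\mid\cF_s]$ is a bounded
process because $f$ is bounded. So Lemma \ref{lem:exp} applies and gives
$|U|\le R$, with $R$ independent of the support of $f$.

Next put $\rho=1+|\nabla X|^2$. The linear equation for $\nabla X$ gives
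$d\rho_s=\rho_s(c^0_s\,ds+c_s\cdot dW_s)$ with $|c^0|+|c|\le C$. Under $Q$,
the process $W-\int_t^\cdot\beta\,ds$ is a Brownian motion on $[t,T]$. By
It\^o's formula, for $\varphi\in C^2(\R)$ the $Q$-drift of $\rho\,\varphi(U)$
is
\begin{equation}\label{drift}
\rho\Big\{\tfrac12\varphi''(U)|V|^2+\varphi'(U)\big[(\beta+c)\cdot V-k\big]
+\varphi(U)\,(c^0+c\cdot\beta)\Big\}.
\end{equation}
By \eqref{growth}, the square bracket is at most $C_0(1+|V|^2)$ in absolute
value. Choose
\[
\lambda=2C_0+4,\qquad\varphi(y)=1+e^{2\lambda R}-e^{\lambda(y+R)}.
\]
On $[-R,R]$ we have $1\le\varphi\le C$, $1\le-\varphi'\le C$ and
$\varphi''=\lambda\varphi'$. The first two terms in braces therefore add up to
at most
\[
|\varphi'(U)|\,(C_0-2|V|^2)\le C-2|V|^2 .
\]
The third is at most $C(1+|V|)\le C'+|V|^2$. Hence \eqref{drift} is at most
$\rho\,(\nu-1-|V|^2)$ for a constant $\nu>0$. Since $\varphi(U)\ge1$, the
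nonnegative process
\[
S_s=e^{-\nu s}\rho_s\varphi(U_s)+\int_t^se^{-\nu r}\rho_r(1+|V_r|^2)\,dr
\]
has nonpositive $Q$-drift, and $S_t\le C$. Localization and Fatou's lemma give
$\E^QS_T\le C$. Using \eqref{grad}, \eqref{growth} and $|\nabla X|\le\rho$, we
conclude that
\[
|\nabla u(t,x)|\le C\,\E^Q\Big[\rho_T+\int_t^T\rho_s(1+|V_s|^2)\,ds\Big]
\le Ce^{\nu T}\,\E^QS_T\le\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quad}]
Let $\chi:\R^m\to[0,1]$ be smooth, equal to $1$ for $|z|\le1$ and to $0$ for
$|z|\ge2$, with $|\nabla\chi|\le2$. For $n\ge1$, the driver $f_n=\chi(z/n)f$
satisfies Assumption \ref{A3} with constant $5M$, because
$\frac2n(1+|z|^2)\le2+4|z|$ when $|z|\le2n$. By Proposition \ref{prop:lip}(b)
and Lemma \ref{lem:grad}, the solution with driver $f_n$ satisfies
$|Z|\le\Lambda\|\si\|_\infty$, with $\Lambda$ independent of $n$ and $x$.

Fix $n\ge1+\Lambda\|\si\|_\infty$. Then $f_n=f$ along this solution, so it
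solves \eqref{bsde}, and Proposition \ref{prop:lip} gives the stated
regularity. Also $Y\in\Sexp$, since $Y_0$ is constant and $Y$ has bounded
drift and diffusion coefficients.

Let $(Y',Z')$ be another solution with $Y'\in\Sexp$, and put $V=Z'-Z$. As $Z$
is bounded, for every $\ep>0$ there is a constant $B_\ep$ such that
\[
|f(s,X_s,Z'_s)-f(s,X_s,Z_s)|\le M(1+|Z_s|+|V_s|)|V_s|\le\ep+B_\ep|V_s|^2 .
\]
Lemma \ref{lem:exp} gives $|Y'-Y|\le\ep T$. Thus $Y'=Y$, and taking the
quadratic variation of $Y'-Y$ gives $Z'=Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assumption \ref{A1}(i) implies $b\in C_b^{1,\kappa}$. Under the additional
hypothesis of (2), $b$ is smooth with bounded derivatives of all orders. Hence
(2) and the assertions about $X$ in (1) are the textbook facts of Theorem
\ref{thm:sde}. The data do not depend on time, so after a time shift we may
take $t=0$ in the remaining assertions.

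\emph{Step 1: the law as a parameter.}
For $y=(x,p)\in\R^{2d}$, set
\[
h(y)=g(x,\cL(X^p_T)),\qquad\ell(s,y,a)=L(x,a,\cL(X^p_s)).
\]
The map $p\mapsto X^p_s\in L^2$ is differentiable with uniformly bounded
derivative, and the map and its derivative are continuous in $(s,p)$. By the
chain rule, $h$ is $C^1$ with bounded gradient. Likewise $\ell$,
$\nabla_a\ell$ and their first derivatives in $(y,a)$ are continuous, and
\[
|\ell|+|\nabla_y\ell|\le C(1+|a|^2),\qquad|D^2_{ya}\ell|\le C(1+|a|).
\]

The point $\hat a(s,y,z)=\hat\alpha(x,z,\cL(X^p_s))$ is the unique solution of
$\nabla_a\ell(s,y,\hat a)=z$. Strong convexity gives
$\gamma|\hat a-a|\le|z-\nabla_a\ell(s,y,a)|$ for every $a$. Hence $\hat a$ is
continuous and $|\hat a|\le C(1+|z|)$. The matrix
$G=D^2_{aa}\ell(s,y,\hat a)^{-1}$ is bounded, and the implicit function
theorem gives
\begin{equation}\label{ahat}
\nabla_z\hat a=G,\qquad\nabla_y\hat a=-G\,D^2_{ya}\ell,\qquad
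|\hat a|+|\nabla_y\hat a|\le C(1+|z|).
\end{equation}
The driver $f(s,y,z)=\ell(s,y,\hat a)=F(x,z,\cL(X^p_s))$ therefore has the
continuous derivatives
\[
\nabla_zf=z\,G,\qquad\nabla_yf=\nabla_y\ell+z\,\nabla_y\hat a .
\]
So $f$ and $h$ satisfy Assumption \ref{A3} on $\R^{2d}$.

\emph{Step 2: well-posedness and regularity.}
Apply Theorem \ref{thm:quad} with $N=2d$ to the diffusion $(X^x_s,p)$, whose
last $d$ coordinates are constant. The forward equation in \eqref{fbsde}
determines $X=X^x$, and the backward equation in \eqref{fbsde} is then
\eqref{bsde} with starting point $(x,x)$. This proves existence, uniqueness
and (3), with
\[
Y^x_s=u(s,X^x_s,x),\qquad Z^x_s=\nabla_1u(s,X^x_s,x)\,\si(X^x_s).
\]
Here $\nabla_1$ and $\nabla_2$ are the gradients in the two $\R^d$ variables.
These formulas define a version that is continuous in $(s,x)$, and the
ordinary chain rule gives the continuous derivative
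\[
\nabla_xY^x_s=\nabla_1u(s,X^x_s,x)\nabla X^x_s+\nabla_2u(s,X^x_s,x).
\]
This proves (1). The process $Z^x$ is bounded, and hence so is the driver
along the solution. Thus $Y^x_s-\E[g(X^x_T,\cL(X^x_T))\mid\cF_s]$ is bounded,
and $Y^x$ is bounded when $g$ is.

\emph{Step 3: the equilibrium.}
By uniqueness in law for the equation in \eqref{weak}, for every admissible
$\alpha$ the law of $X$ under $P^\alpha$ is the law of $X^x$ under $P$. So the
only possible equilibrium is $\mu_s=\cL(X^x_s)$.

It remains to find a minimizer against this flow. Let
$a^*(s,v)=\hat\alpha(v,0,\mu_s)$, the minimum point of $L(v,\cdot,\mu_s)$. By
\eqref{ahat}, $a^*$ is bounded and Lipschitz in $v$. Hence \eqref{state} has a
strong solution with the feedback $\alpha^*_s=a^*(s,X_s)$, and $\alpha^*$ is
admissible. For every admissible $\alpha$,
\begin{align*}
J^{weak}(\alpha,\mu)
&\ge\E^{P^\alpha}\Big[g(X_T,\mu_T)+\int_0^T\min_aL(X_s,a,\mu_s)\,ds\Big]\\
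&=\E\Big[g(X^x_T,\mu_T)+\int_0^T\min_aL(X^x_s,a,\mu_s)\,ds\Big].
\end{align*}
The last quantity is finite and independent of $\alpha$, and equality holds
for $\alpha^*$. Thus $\mu$ is an equilibrium.
\end{proof}

The following two examples are not used in the proof. They explain the
uniqueness class and the notion of equilibrium in Theorem \ref{thm:main}. In
both, $d=m=1$, $\si=1$ and $t=x=0$, and all the hypotheses of
\cite[Theorem 1]{SMS} hold.

\begin{rem}\label{rem:class}
Uniqueness fails in $\cS^q\times\cH^q$ for every $q<\infty$, so the uniqueness
assertion of \cite[Theorem 7]{SMS} has to be read in a smaller class. The
phenomenon is known; see \cite[Section 2.2]{AIP}. Take $g=0$ and $L=a^2/2$, so
that $F=z^2/2$ and $(Y,Z)=(0,0)$ is a solution. Let $\Xi$ be the stochastic
exponential of $\int_0^\cdot(T-r)^{-1/2}dW_r$. It extends continuously to
$[0,T]$ with $\Xi_T=0$. A second solution is
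\[
Y_s=\log(1+\Xi_s),\qquad Z_s=\frac{\Xi_s}{(1+\Xi_s)\sqrt{T-s}} .
\]
Since $P(\sup\Xi\ge r)\le1/r$, we have $Y\in\cS^q$ for all $q$. Also
$\frac12\int_0^sZ_r^2\,dr\le\log2+\int_0^sZ_r\,dW_r$, so localization and the
Burkholder-Davis-Gundy inequality give $Z\in\cH^q$ for all $q$.
\end{rem}

\begin{rem}\label{rem:game}
Step 3 is short because, in \eqref{weak}, the control does not change the law
of the state under the probability used for the cost. Suppose instead that the
cost and the law of \eqref{state} are both computed under $P$, as in
\cite[Proposition 10]{SMS}. Then the equilibrium need not be unique. Write
$\bar\mu$ for the mean of $\mu$ and take
\[
g(x)=-\log(2-\cos x),\qquad L(a,\mu)=\tfrac12(a-A\tanh\bar\mu)^2,\qquad A>0.
\]
The Lasry-Lions condition holds with equality, because $g$ does not depend on
$\mu$ and $L$ does not depend on $x$.

Given a flow, put $\vartheta_s=A\tanh\bar\mu_s$ and
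$c=\int_0^T\vartheta_s\,ds$. The function
\[
w(s,y)=-\log\Big(2-e^{-(T-s)/2}\cos\Big(y+\int_s^T\vartheta_r\,dr\Big)\Big)
\]
solves $w_s+\frac12w_{yy}+\vartheta w_y-\frac12w_y^2=0$ with $w(T,\cdot)=g$.
So the optimal feedback is $\vartheta-w_y$. Differentiating the equation in
$y$ shows that $w_y(s,X_s)$ is a bounded martingale along the optimal state.
Hence
\[
\frac d{ds}\E X_s=\vartheta_s+\zeta(c),\qquad
\zeta(c)=-w_y(0,0)=\frac{\sin c}{2e^{T/2}-\cos c}.
\]
Let $y^c$ solve $\dot y=A\tanh y+\zeta(c)$ with $y_0=0$, and put
$\Phi(c)=\int_0^TA\tanh y^c_s\,ds$. If $\Phi(c)=c$, the optimal state against
any flow with means $y^c_s$ again has means $y^c_s$, so its law is an
equilibrium. Now $\Phi(0)=\Phi(\pi)=0$, and
$\Phi'(0)=\zeta'(0)\int_0^T(e^{As}-1)\,ds>1$ for large $A$. Thus $\Phi$ has a
fixed point in $(0,\pi)$ as well as at $0$, and these give distinct
equilibria.
\end{rem}

\section{Conclusions}

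Under Assumptions \ref{A1} and \ref{A2}, the solution of \eqref{fbsde} solves
a Lipschitz BSDE over a diffusion in $\R^{2d}$. This accounts for both its
classical and its Malliavin differentiability. The argument needs only first
derivatives of the driver and allows an unbounded Lipschitz terminal cost. It
does use the boundedness of $b$ and $\si$ and the fact that the forward
equation is decoupled, and it gives no result for the fully coupled system.

\begin{thebibliography}{99}

\bibitem{AIdR} S. Ankirchner, P. Imkeller and G. dos Reis,
\emph{Classical and variational differentiability of BSDEs with quadratic
growth}, Electron. J. Probab. 12 (2007), 1418--1453.

\bibitem{AIP} S. Ankirchner, P. Imkeller and A. Popier,
\emph{On measure solutions of backward stochastic differential equations},
Stochastic Process. Appl. 119 (2009); arXiv:0705.3788.

\bibitem{Ba} G. Barles,
\emph{A weak Bernstein method for fully nonlinear elliptic equations},
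Differential Integral Equations 4 (1991), 241--262.

\bibitem{BE} P. Briand and R. Elie,
\emph{A simple constructive approach to quadratic BSDEs with or without
delay}, Stochastic Process. Appl. 123 (2013), 2921--2939.

\bibitem{BH} P. Briand and Y. Hu,
\emph{Quadratic BSDEs with convex generators and unbounded terminal
conditions}, Probab. Theory Related Fields 141 (2008), 543--567.

\bibitem{BLPR} R. Buckdahn, J. Li, S. Peng and C. Rainer,
\emph{Mean-field stochastic differential equations and associated PDEs},
Ann. Probab. 45 (2017), 824--878.

\bibitem{CD} R. Carmona and F. Delarue,
\emph{Probabilistic Theory of Mean Field Games with Applications I},
Springer, 2018.

\bibitem{DTW} J. Dai, S. Tang and B. Wu,
\emph{Interior gradient and Hessian estimates for the Dirichlet problem of
semi-linear degenerate elliptic systems: a probabilistic approach},
arXiv:1807.11769.

\bibitem{dR} G. dos Reis,
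\emph{On some properties of solutions of quadratic growth BSDE and
applications in finance and insurance}, Ph.D. thesis,
Humboldt-Universit\"at zu Berlin, 2010.

\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez,
\emph{Backward stochastic differential equations in finance},
Math. Finance 7 (1997), 1--71.

\bibitem{IRR} P. Imkeller, A. R\'eveillac and A. Richter,
\emph{Differentiability of quadratic BSDEs generated by continuous
martingales}, Ann. Appl. Probab. 22 (2012), 285--336.

\bibitem{Ko} M. Kobylanski,
\emph{Backward stochastic differential equations and partial differential
equations with quadratic growth}, Ann. Probab. 28 (2000), 558--602.

\bibitem{Ku} H. Kunita,
\emph{Stochastic Flows and Stochastic Differential Equations},
Cambridge University Press, 1990.

\bibitem{MZ} J. Ma and J. Zhang,
\emph{Representation theorems for backward stochastic differential
equations}, Ann. Appl. Probab. 12 (2002), 1390--1418.

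\bibitem{Nu} D. Nualart,
\emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

\bibitem{PP} \'E. Pardoux and S. Peng,
\emph{Backward stochastic differential equations and quasilinear parabolic
partial differential equations}, Lecture Notes in Control and Inform. Sci.
176, Springer, 1992, 200--217.

\bibitem{Ri} A. Richou,
\emph{Markovian quadratic and superquadratic BSDEs with an unbounded terminal
condition}, Stochastic Process. Appl. 122 (2012); arXiv:1111.5137.

\bibitem{SMS} H. S\'anchez Morgado and J. Sierra,
\emph{On the regularity of a weak formulation of stochastic differential
mean-field games}, arXiv:2309.04647.

\end{thebibliography}

\end{document}
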